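\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\scale}{\mathrm{scale}}
\newcommand{\impl}{\rightarrow_L}
\newcommand{\impp}{\rightarrow_P}
\newcommand{\negl}{\neg_L}
\newcommand{\RPL}{\mathrm{RPL}}
\newcommand{\RPLM}{\RPL(\odot)}
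\newcommand{\LPH}{\mathit{L\Pi}\frac12}
\newcommand{\LPHF}{\LPH(\impp^-)}
\newcommand{\LPHFF}{\LPH(\odot^-,\impp^-)}
\newcommand{\Terms}{\Q[\ReLU,x_i]_{i\in\N}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Neural networks as fuzzy logic formulas:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks compute with arbitrary reals, while fuzzy logics compute in $[0,1]$. Heiman, Kuusisto and Turunen recently showed that, up to a linear rescaling, $\ReLU$-polynomials correspond degree by degree to Rational Pavelka Logic with product, $\RPLM$, and that rational-weight $\ReLU$-networks correspond to its fragment of degree one. We give a short elementary proof of these characterisations and of their versions for $\LPH$. It rests on one observation: the linear span of the truth functions is closed under products and $\ReLU$. The same authors also state that rational-weight networks are characterised by plain $\RPL$ and by an equivalent fragment of $\LPH$. We refute this part with a single neuron, and prove that it holds if the weights are integers or if inputs and outputs are scaled differently.
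\end{abstract}

\section{Introduction}

A feedforward neural network is a sequence of layers of neurons. The first layer holds the inputs, and every later neuron applies $\ReLU(x)=\max\{0,x\}$ to an affine function of the layer before it. If the coefficients are rational, then each output is an expression built from variables and rationals by addition, multiplication and $\ReLU$. Such expressions are called $\ReLU$-polynomials or terms. We denote the class of terms by $\Terms$ and the class of networks by $\NN$.

Heiman, Kuusisto and Turunen \cite{HKT} compare these classes with extensions of {\L}ukasiewicz logic. Rational Pavelka Logic $\RPL$ has rational truth constants, and $\RPLM$ also has a product connective \cite{Hajek}. Their respective counterparts inside the logic $\LPH$ \cite{EGM} are called $\LPHFF$ and $\LPHF$. We write $\cT\equiv\cL$ when a class $\cT$ and a logic $\cL$ have the same expressive power with respect to scaling in the sense of \cite{HKT}. Roughly, $\cT$ computes the truth functions of $\cL$ exactly, and $\cL$ simulates $\cT$ on bounded inputs once a suitable interval $[-k,k]$ is mapped linearly onto $[0,1]$.

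We give short proofs of the following three results. The first is \cite[Theorem~4.1]{HKT}.

\begin{restatable*}{theorem}{ThmTerms}\label{thm:terms}
If $\cL$ is $\RPLM$ or $\LPHF$, then $\Terms\equiv\cL$.
\end{restatable*}

The second, \cite[Theorem~4.2]{HKT}, refines it by matching the degrees of terms and formulae.

\begin{restatable*}{theorem}{ThmDegree}\label{thm:degree}
Let $d\in\N$ and let $\cT_{\le d}$ be the class of terms of degree at most $d$. If $\cL$ is $\RPLM$ or $\LPHF$, then $\cT_{\le d}\equiv\cL_{\le d}$.
\end{restatable*}

The third is the characterisation of neural networks in \cite[Theorem~4.5]{HKT}.

\begin{restatable*}{theorem}{ThmNetworks}\label{thm:networks}
If $\cL$ is $\RPLM$ or $\LPHF$, then $\NN\equiv\cL_{\le1}$.
\end{restatable*}

The difficulty lies in passing from terms to formulae. In \cite{HKT}, every subterm is simulated in scaled form. This takes special connectives for scaled addition and multiplication, a proof that each works on a certain range, and estimates that keep all subterms within those ranges. We need none of these. We represent subterms by \emph{linear combinations} of truth functions, so that sums and products are immediate and $\ReLU$ costs one truncated subtraction. Scaling is then a single substitution in the term.

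Theorem~4.5 of \cite{HKT} further asserts that $\NN\equiv\RPL$ and $\NN\equiv\LPHFF$. \emph{These two assertions are false as stated}, since the neuron $\ReLU(x/2)$ has no translation into either logic (Proposition~\ref{prop:counter}). We prove two corrected versions. Let $\NN_\Z$ be the class of networks with integer weights and rational biases.

\begin{restatable*}{theorem}{ThmRPL}\label{thm:rpl}
Let $\cL$ be $\RPL$ or $\LPHFF$.
\begin{enumerate}
\item[(a)] We have $\NN_\Z\equiv\cL$.
\item[(b)] If inputs and outputs may be scaled separately, then $\NN$ and $\cL$ have the same expressive power.
\end{enumerate}
\end{restatable*}

Table~\ref{table} collects the results. The proofs do not depend on any result from the literature.

\begin{table}[ht]
\caption{The characterisations, with one scale for both inputs and outputs.}\label{table}
\begin{center}
\def\arraystretch{1.4}
\begin{tabular}{|c|}
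\hline
$\Terms\equiv\RPLM,\ \LPHF$\\ \hline
$\cT_{\le d}\equiv\RPLM_{\le d},\ \LPHF_{\le d}$\\ \hline
$\NN\equiv\RPLM_{\le1},\ \LPHF_{\le1}$\\ \hline
$\NN\not\equiv\RPL,\ \LPHFF$\\ \hline
$\NN_\Z\equiv\RPL,\ \LPHFF$\\ \hline
\end{tabular}
\end{center}
\end{table}

\textbf{Related work}

McNaughton \cite{McN} identified the truth functions of {\L}ukasiewicz logic as the continuous piecewise linear maps $[0,1]^n\to[0,1]$ with integer coefficients. Our counterexample is an instance of this familiar integrality, which truth constants do not remove from the slopes. Rational and real analogues of McNaughton's theorem were applied to networks with truncated activations by Amato, Di Nola and Gerla \cite{ADG} and by Di Nola, Gerla and Leu\c{s}tean \cite{DGL}.

Zhang and B\"olcskei \cite{ZB} translate $\ReLU$-networks that map $[0,1]^n$ to $[0,1]$ into {\L}ukasiewicz logic and its extensions with scalars. They cut each neuron into several truncated neurons and expand these recursively by an identity of Rose and Rosser \cite{RR}. Our argument uses neither step, and it also covers products of variables. Preto and Finger \cite{PF} represent rational networks in {\L}ukasiewicz logic with auxiliary variables and side conditions. To represent a truncated affine function, they separate the positive coefficients from the negative ones and divide by a large integer (see \cite[Section~2.3]{PF} and their earlier work cited there). Lemma~\ref{lem:relu} applies the same device to combinations of arbitrary truth functions.

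The idea of viewing truth functions as the unit interval of a larger structure with untruncated addition comes from Mundici's equivalence between MV-algebras and lattice-ordered abelian groups with strong unit \cite{Mun}. Di Nola and Leu\c{s}tean \cite{DL} extended it to vector lattices. Lapenta and Leu\c{s}tean \cite{LL} extended it to algebras with both scalars and a product, and related their term functions to piecewise polynomials. Lemma~\ref{lem:clip} is a concrete form of this idea that keeps track of degrees. Our contribution is to observe that it has a direct proof of a few lines, and that the scaled translations follow from it at once.

From \cite{HKT} we take the definitions, the expressions for single connectives as terms and as neurons, the use of copying layers, and the idea of clearing denominators in Theorem~\ref{thm:rpl}(b). When the biases are integers too, the translation into $\RPL$ in Theorem~\ref{thm:rpl}(a) is already given, with a different proof, by \cite[Lemma~E.7]{HKT}.

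\section{Preliminaries}

We write $\N$ for the non-negative integers, and $\Z_+$ and $\R_+$ for the positive integers and reals. Fix a countably infinite set $\VAR$ of variables. In \cite{HKT} the variables are matched with the proposition symbols by a fixed bijection; we simply use the variables as proposition symbols.

An \textbf{evaluation map} is any $E\colon\VAR\to\R$. It is \textbf{$i$-bounded} if its values lie in $[-i,i]$, and it is a \textbf{valuation} if they lie in $[0,1]$.

\subsection{Neural networks and $\ReLU$-polynomials}

The \textbf{terms} of $\Terms$ are given by
\[
t::=\overline r\mid x\mid t+t\mid t\cdot t\mid\ReLU(t)\qquad(r\in\Q,\ x\in\VAR),
\]
and the value $E(t)\in\R$ is computed in the obvious way. A term is a continuous function of finitely many variables, so its values under $i$-bounded maps form a bounded set. The \textbf{degree} of a constant is $0$ and that of a variable is $1$. A sum takes the larger of the two degrees, a product adds them, and $\ReLU$ leaves the degree unchanged.

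A \textbf{neural network} of depth $0$ is a non-empty tuple of distinct variables. If $(n_1,\dots,n_\ell)$ is a network of depth $h$, then any non-empty tuple of terms of the form
\begin{equation}\label{eq:neuron}
\ReLU\Bigl(\sum_{j=1}^{\ell}\overline{w_j}\cdot n_j+\overline b\Bigr)
\end{equation}
is a network of depth $h+1$. Each of these terms has its own \textbf{weights} $w_j\in\Q$ and \textbf{bias} $b\in\Q$. The successive tuples in the construction are the \textbf{layers}, numbered from $0$, and their entries are the \textbf{neurons}. The neurons of layer $0$ are the \textbf{inputs} and those of the last layer are the \textbf{outputs}. Every neuron has degree $1$.

\subsection{Logics}

The formulae of $\RPLM$ are given by
\[
\varphi::=\overline r\mid x\mid\varphi\impl\varphi\mid\varphi\odot\varphi\qquad(r\in\Q\cap[0,1],\ x\in\VAR),
\]
and $\RPL$ consists of those without $\odot$. A valuation $V$ extends to formulae by
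\[
V(\overline r)=r,\qquad V(\varphi\impl\psi)=\min\{1,1-V(\varphi)+V(\psi)\},\qquad V(\varphi\odot\psi)=V(\varphi)V(\psi).
\]
We abbreviate $\negl\varphi:=\varphi\impl\overline0$, $\varphi\oplus\psi:=\negl\varphi\impl\psi$ and $\varphi\ominus\psi:=\negl(\varphi\impl\psi)$. Thus
\[
V(\varphi\oplus\psi)=\min\{1,V(\varphi)+V(\psi)\},\qquad V(\varphi\ominus\psi)=\ReLU(V(\varphi)-V(\psi)).
\]
The empty $\oplus$-sum is $\overline0$.

The formulae of $\LPH$ are built from $\overline0$, $\overline{1/2}$ and variables with $\impl$, $\odot$ and $\impp$. Here $V(\varphi\impp\psi)$ is $1$ if $V(\varphi)\le V(\psi)$, and $V(\psi)/V(\varphi)$ otherwise. Call a formula \textbf{closed} if it has no variables. The fragments $\LPHF$ and $\LPHFF$ have the grammars of $\RPLM$ and $\RPL$, respectively, with the closed formulae of $\LPH$ in place of the constants $\overline r$.

For $\cL=\RPLM$ or $\cL=\LPHF$, the \textbf{degree} of a closed formula is $0$ and that of a variable is $1$. The connective $\impl$ takes the larger of the two degrees and $\odot$ adds them. In particular, $\oplus$ and $\ominus$ take the larger degree, and only closed formulae have degree $0$. The fragment $\cL_{\le d}$ consists of the formulae of degree at most $d$; these are the formulae generated by the grammar for $\cL_{\le d}$ in \cite[Section~2.2.5]{HKT}.

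\section{Equivalence}

This section recalls the notions of equivalence from \cite[Section~3]{HKT} and reduces the fragments of $\LPH$ to those of $\RPLM$.

\subsection{Non-scaled equivalence}

For a term or formula $e$, let $\sem e$ be the function $V\mapsto V(e)$ on the set of valuations. If $e$ is a formula, this is its \textbf{truth function}. Terms or formulae $e$ and $e'$ are \textbf{equivalent} if $\sem e=\sem{e'}$.

The next fact is known \cite{EGM,HKT}. It allows us to consider only $\RPLM$ and $\RPL$ in all later proofs.

\begin{proposition}\label{prop:LPH}
Every formula of $\RPLM$ is equivalent to a formula of $\LPHF$ of the same degree, and conversely. The same holds for $\RPL$ and $\LPHFF$.
\end{proposition}
\begin{proof}
It suffices to exchange truth constants and closed formulae of $\LPH$. A closed formula has a constant rational value. Conversely, take integers $0\le a\le b$ with $b\ge1$. Let $\delta$ be the $\odot$-product of $b$ copies of $\overline{1/2}$. For $0\le c\le b$, the $\oplus$-sum $\delta_c$ of $c$ copies of $\delta$ has value $c2^{-b}$. Hence $\delta_b\impp\delta_a$ has value $a/b$.
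\end{proof}

\subsection{Scaled equivalence and expressive power}

For $k\in\R_+$ put $\scale_k(u)=\frac12+\frac u{2k}$. This function maps $[-k,k]$ onto $[0,1]$.

\begin{definition}\label{def:ik}
Let $0<i\le k$ be reals. A formula $\varphi$ is \textbf{$(i,k)$-equivalent} to a term $t$ if $V(\varphi)=\scale_k(E(t))$ whenever $E$ is $i$-bounded and $V=\scale_k\circ E$.
\end{definition}

\begin{definition}\label{def:power}
Let $\cT$ be a class of tuples of terms, where a class of terms stands for all non-empty tuples of its members. We write $\cT\equiv\cL$, and say that $\cT$ and the logic $\cL$ have \textbf{the same expressive power with respect to scaling}, if the following hold.
\begin{enumerate}
\item For every $(t_1,\dots,t_m)\in\cT$ and $i\in\R_+$ there are $k\ge i$ and formulae $\varphi_1,\dots,\varphi_m$ of $\cL$ with each $\varphi_j$ being $(i,k)$-equivalent to $t_j$.
\item For all $m\ge1$ and formulae $\varphi_1,\dots,\varphi_m$ of $\cL$ there is $(t_1,\dots,t_m)\in\cT$ with each $t_j$ equivalent to $\varphi_j$.
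\end{enumerate}
\end{definition}

Only Theorem~\ref{thm:rpl}(b) uses a weaker notion. When we say that \textbf{inputs and outputs may be scaled separately}, we mean that condition~1 is read with $V=\scale_{Dk}\circ E$ in Definition~\ref{def:ik}, for some $D\in\Z_+$ that depends only on $(t_1,\dots,t_m)$. The required value of $V(\varphi_j)$ is still $\scale_k(E(t_j))$.

\section{Fuzzy logic characterisations}

We treat terms first and networks second. The theorems are proved in full in the appendices.

\subsection{Characterising $\Terms$}

\ThmTerms

Every tuple of terms or formulae has a bound on its degrees, so this follows from the next theorem.

\ThmDegree
\begin{proof}
(Sketch) A linear combination of truth functions is an integer multiple of a difference of two truth functions, so its $\ReLU$ is an integer multiple of one truth function. By induction, every term is such a linear combination, and its truncation to $[0,1]$ is a truth function. We apply this to the rescaled term. See Appendix~\ref{app:terms}.
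\end{proof}

The proof gives an $(i,k)$-equivalent formula for every rational $k\ge i$ such that $|E(t)|\le k$ for all $i$-bounded $E$. This bound is also necessary, because truth values lie in $[0,1]$.

\subsection{Characterising neural networks}

\ThmNetworks
\begin{proof}
(Sketch) Neurons have degree $1$, so Theorem~\ref{thm:degree} translates them into formulae. Conversely, a single network can compute the subformulae one after another while copying all earlier results forward. See Appendix~\ref{app:networks}.
\end{proof}

\begin{remark}
Appendices~\ref{app:terms} and~\ref{app:networks} remain valid with ``real'' in place of ``rational'' throughout, including in the definitions of terms, networks and $\RPLM$. This gives the real-parameter characterisations \cite[Corollaries~4.3, 4.4 and~4.6]{HKT}.
\end{remark}

The product connective cannot be dropped from Theorem~\ref{thm:networks}.

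\begin{proposition}\label{prop:counter}
Let $0<i\le k$ be reals. No formula of $\RPL$ or $\LPHFF$ is $(i,k)$-equivalent to the neuron $n=\ReLU(\overline{1/2}\cdot x+\overline0)$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:LPH} it suffices to consider a formula $\varphi$ of $\RPL$. Choose an even integer $q\ge2k/i$ that is a common denominator of its truth constants. Let $E$ give every variable the value $2k/q$. Then $E$ is $i$-bounded, and $V=\scale_k\circ E$ gives every variable the value $\frac12+\frac1q\in\frac1q\Z$. The set $\frac1q\Z$ is closed under $(u,v)\mapsto\min\{1,1-u+v\}$, so $V(\varphi)\in\frac1q\Z$. However,
\[
\scale_k(E(n))=\scale_k(k/q)=\tfrac12+\tfrac1{2q}\notin\tfrac1q\Z.\qedhere
\]
\end{proof}

This refutes the clauses of \cite[Theorem~4.5]{HKT} about $\RPL$ and $\LPHFF$. The error is in the proof of \cite[Lemma~E.9]{HKT}. There, a formula that is $(i,Dk)$-equivalent to $\overline D\cdot t$ is evaluated at the valuation $\scale_k\circ E$, although the equivalence concerns the valuation $\scale_{Dk}\circ E$. Using the latter valuation leads to part (b) below.

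\ThmRPL
\begin{proof}
(Sketch) For large $k$, the positive and the negative contributions to a neuron, divided by $2k$, can be added up without truncation. Integer weights only require repeated summands. Rational weights are first made integral, which multiplies the outputs by some $D$. See Appendix~\ref{app:rpl}.
\end{proof}

\section{Conclusion}

The characterisations of $\ReLU$-polynomials and neural networks by $\RPLM$, $\LPHF$ and their fragments all come from one closure property of the span of the truth functions. Without the product connective, truth constants supply rational biases but not rational weights. We have made no attempt to keep the formulae short, and it would be interesting to know how long they must be in terms of the size of the network.

\appendix

\section{Proof of Theorem~\ref{thm:degree}}\label{app:terms}

Let $S_d$ be the space of all rational linear combinations of truth functions of $\RPLM_{\le d}$. Operations on functions are pointwise. Note that $S_0\subseteq S_1\subseteq\cdots$. We prove two lemmas and then the theorem.

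\begin{lemma}\label{lem:relu}
If $f\in S_d$, then $\ReLU(f)=M\sem\gamma$ for some $M\in\Z_+$ and some formula $\gamma$ of $\RPLM_{\le d}$.
\end{lemma}
\begin{proof}
Write $f=\sum_jc_j\sem{\varphi_j}$ with each $\varphi_j$ of degree at most $d$. Choose a positive integer $M\ge\sum_j|c_j|$ and put
\[
\alpha:=\bigoplus_{c_j>0}\bigl(\,\overline{c_j/M}\odot\varphi_j\bigr),\qquad
\beta:=\bigoplus_{c_j<0}\bigl(\,\overline{|c_j|/M}\odot\varphi_j\bigr).
\]
Both formulae have degree at most $d$. In each of them the values of the summands total at most $1$, so $\oplus$ acts as ordinary addition. Hence $f=M(\sem\alpha-\sem\beta)$, and we take $\gamma:=\alpha\ominus\beta$.
\end{proof}

\begin{lemma}\label{lem:clip}
For every term $t$ of degree at most $d$, the function $\min\{1,\ReLU(\sem t)\}$ is the truth function of a formula of $\RPLM_{\le d}$.
\end{lemma}
\begin{proof}
We first show by induction that $\sem t\in S_{\deg(t)}$ for every term $t$.
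\begin{itemize}
\item A constant is a multiple of $\sem{\overline1}\in S_0$, and a variable is itself a formula of degree $1$.
\item If $f\in S_a$ and $g\in S_b$, then $f+g\in S_{\max\{a,b\}}$. Also $fg\in S_{a+b}$, as we see by multiplying out and using $\sem\varphi\sem\psi=\sem{\varphi\odot\psi}$.
\item If $f\in S_a$, then $\ReLU(f)\in S_a$ by Lemma~\ref{lem:relu}.
\end{itemize}
Now let $\deg(t)\le d$. Lemma~\ref{lem:relu} gives $\ReLU(\sem t)=M\sem\gamma$ with $\gamma$ of degree at most $d$. The $\oplus$-sum of $M$ copies of $\gamma$ is the required formula.
\end{proof}

\ThmDegree*
\begin{proof}
By Proposition~\ref{prop:LPH} we may take $\cL=\RPLM$. We check the two conditions of Definition~\ref{def:power}.

For condition~1, let $t_1,\dots,t_m$ have degree at most $d$ and let $i\in\R_+$. Take any rational $k\ge i$ such that $|E(t_j)|\le k$ for all $j$ and all $i$-bounded $E$. Obtain $t_j^*$ from $t_j$ by substituting $\overline{2k}\cdot x+\overline{-k}$ for each variable $x$, and put
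\[
s_j:=\overline{1/2}+\overline{1/(2k)}\cdot t_j^*.
\]
Then $\deg(s_j)=\deg(t_j)\le d$. Let $\varphi_j$ be the formula that Lemma~\ref{lem:clip} gives for $s_j$. If $E$ is $i$-bounded and $V=\scale_k\circ E$, then $2kV(x)-k=E(x)$ for all $x$, and so $V(s_j)=\scale_k(E(t_j))$. This number lies in $[0,1]$, so it equals $V(\varphi_j)$.

For condition~2, keep constants and variables, and recursively replace $\psi\odot\theta$ by $\psi\cdot\theta$ and $\psi\impl\theta$ by $\overline1-\ReLU(\psi-\theta)$. Here $s-s'$ abbreviates $s+\overline{-1}\cdot s'$. Both replacements preserve the degree. They also preserve the value under every valuation, because $\min\{1,1-u+v\}=1-\ReLU(u-v)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:networks}}\label{app:networks}

It remains to arrange the translation of formulae in layers.

\begin{lemma}\label{lem:network}
For all formulae $\varphi_1,\dots,\varphi_m$ of $\RPLM_{\le1}$, where $m\ge1$, there is a network $(n_1,\dots,n_m)$ with each $n_j$ equivalent to $\varphi_j$. If the formulae belong to $\RPL$, the weights can be taken to be integers.
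\end{lemma}
\begin{proof}
Under a valuation, every neuron has a non-negative value. A neuron can therefore be copied to the next layer by giving it weight $1$ and setting the other weights and the bias to $0$. By \emph{adding} a neuron to a network we mean appending a layer that consists of that neuron and copies of all the current outputs. Weights and biases that are not displayed are $0$.

Start with an input layer that contains all variables of $\varphi_1,\dots,\varphi_m$. Treat the subformulae $\chi$ in order of length, so that each treated $\chi$ is equivalent to a current output $n_\chi$. Variables need no action.
\begin{itemize}
\item If $\chi=\overline r$, add $\ReLU(\overline r)$.
\item If $\chi=\psi\impl\theta$, add $n=\ReLU(n_\psi-n_\theta)$ and then $\ReLU(\overline1-n)$. The latter is equivalent to $\chi$, since $1-V(n)=V(\chi)\ge0$.
\item If $\chi=\psi\odot\theta$, then one factor, say $\psi$, is closed because $\deg(\chi)\le1$. It has a constant rational value $r\in[0,1]$. Add $\ReLU(\overline r\cdot n_\theta)$.
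\end{itemize}
Finish with a layer that copies just $n_{\varphi_1},\dots,n_{\varphi_m}$, in this order. Only the case of $\odot$ can introduce a weight that is not an integer.
\end{proof}

\ThmNetworks*
\begin{proof}
A network is a tuple of terms of degree $1$, so condition~1 follows from Theorem~\ref{thm:degree}. Condition~2 follows from Lemma~\ref{lem:network} and Proposition~\ref{prop:LPH}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rpl}}\label{app:rpl}

In $\RPL$ we cannot divide by $M$ as in Lemma~\ref{lem:relu}. A large scale $k$ makes the summands small instead.

\begin{lemma}\label{lem:integer}
Let $N\in\NN_\Z$ and $i\in\R_+$. For all sufficiently large integers $k$, every neuron of $N$ has an $(i,k)$-equivalent formula of $\RPL$.
\end{lemma}
\begin{proof}
Throughout, $E$ ranges over the $i$-bounded maps and $V=\scale_k\circ E$. Let $k\ge i$ be so large that
\begin{equation}\label{eq:small}
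\sum_j|w_j|\,|E(n_j)|+|b|\le k
\end{equation}
for every $E$ and every neuron \eqref{eq:neuron} of $N$. In particular, $|E(n)|\le k$ for all neurons $n$. Layer by layer, we construct formulae $n^+$ and $n^-$ of $\RPL$ such that
\[
V(n^\pm)=\frac{\ReLU(\pm E(n))}{2k}.
\]
For an input $x$, take $x^+:=x\ominus\overline{1/2}$ and $x^-:=\overline{1/2}\ominus x$.

For a neuron $n$ of the form \eqref{eq:neuron}, take $n^-:=\overline0$. To define $n^+$, note that
\[
\frac1{2k}\Bigl(\sum_jw_jE(n_j)+b\Bigr)=\sum_jw_jV(n_j^+)-\sum_jw_jV(n_j^-)+\operatorname{sgn}(b)\,V\bigl(\,\overline{|b|/(2k)}\,\bigr).
\]
Write each integer multiple on the right as a repeated summand. This gives a list of formulae, each with a sign, and by \eqref{eq:small} their values total at most $\frac12$. Let $\alpha$ be the $\oplus$-sum of those with a plus sign and $\beta$ the $\oplus$-sum of those with a minus sign. Neither sum is truncated, so the right-hand side equals $V(\alpha)-V(\beta)$. Take $n^+:=\alpha\ominus\beta$.

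Finally, for every neuron $n$ we have $V(n^\pm)\le\frac12$. The formula $(\overline{1/2}\oplus n^+)\ominus n^-$ therefore has the value $\frac12+V(n^+)-V(n^-)=\scale_k(E(n))$.
\end{proof}

\ThmRPL*
\begin{proof}
By Proposition~\ref{prop:LPH} we may take $\cL=\RPL$. In both parts, condition~2 follows from Lemma~\ref{lem:network}. Condition~1 of part (a) follows from Lemma~\ref{lem:integer}.

For condition~1 of part (b), let $(n_1,\dots,n_m)$ be a network of depth $h$. Let $q\in\Z_+$ be a common denominator of its weights, and put $D:=q^h$. Multiply every weight by $q$ and, for each $\ell$, every bias in layer $\ell$ by $q^\ell$. The new network belongs to $\NN_\Z$. Since $\ReLU(cu)=c\,\ReLU(u)$ for $c>0$, induction shows that the values in layer $\ell$ are multiplied by $q^\ell$. The new outputs thus have the values $D\,E(n_j)$.

Given $i\in\R_+$, choose an integer $k\ge i$ so large that Lemma~\ref{lem:integer} applies to the new network with the scale $Dk$. We obtain formulae $\varphi_1,\dots,\varphi_m$ of $\RPL$ such that
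\[
V(\varphi_j)=\scale_{Dk}\bigl(D\,E(n_j)\bigr)=\scale_k(E(n_j))
\]
whenever $E$ is $i$-bounded and $V=\scale_{Dk}\circ E$.
\end{proof}

\end{document}
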